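\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Jc}{J_{\mathrm c}}
\newcommand{\pow}[1]{\|#1\|_{\mathrm{pow}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\title{On the optimality of constant controls for monotone\\ bilinear systems with off-diagonal inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
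\maketitle

\begin{abstract}
Constant controls are known to be optimal for the induced power norm of a positive bilinear system when the input enters only the diagonal of the state matrix. We extend this theorem to systems that also have inhibitors: bounded inputs, with separate quadratic costs, that may lower any entry of the state matrix and raise none. Suppose that they remove at most a fraction $\theta<1$ of each off-diagonal rate. In dimension $n\ge2$, we prove that no bounded, exponentially stabilizing open-loop control outperforms the constant ones if $\theta\le n/(2n-1)$ for one inhibitor, or $\theta\le1/2$ for several. Both thresholds are sharp for every $n\ge 2$. Above them we determine the exact worst-case loss from using constant controls, for one inhibitor in each dimension and for several inhibitors over all dimensions. For nonlinear dose responses, we give a convexity condition that is necessary and sufficient for constant controls to be optimal for all plants. An example from antiviral therapy illustrates the results.
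\end{abstract}

\section{Introduction}

A basic question in the design of combination drug therapy for HIV is whether doses should vary over time. Near the infection-free state, the viral and infected cell populations obey a positive linear system whose coefficients depend on the doses. A drug that increases a death rate changes a diagonal entry of the state matrix. A drug that blocks infection or virion production changes an off-diagonal entry~\cite{PN}.

Diagonal control of positive systems is well understood. The state is a convex function of the control signal~\cite{Col,RB}, and the $\mathcal H_2$ and $\mathcal H_\infty$ norms are convex functions of a constant input~\cite{DCJ}. Using the first of these facts, Dhingra, Colombino, Jovanovi\'c, Rantzer, and Smith~\cite[Theorem~3]{DCJRS} proved that constant controls are optimal for the induced power norm among bounded almost periodic controls. This convexity is lost when the input enters off the diagonal. The design of constant inputs can then still be treated by geometric programming, for posynomial rates and costs~\cite{OKL}. However, the timing of doses can matter, as shown for periodic antiviral therapy~\cite{DL,BP} and for intermittent epidemic control~\cite{Kar,She}.

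The closest results on time-varying off-diagonal entries concern growth rates. Clairambault, Gaubert, and Perthame~\cite{CGP} bounded the Floquet exponent of a periodic Metzler system from below by the Perron eigenvalue of a matrix formed from arithmetic means on the diagonal and geometric means off it; see also~\cite{CGL}. Mierczy\'nski~\cite{Mie} obtained lower bounds by applying the arithmetic--geometric mean inequality to pairs of opposite edges. The literature on the gain of entrainment compares a periodic input with its arithmetic mean, locally for contractive bilinear systems~\cite{KKGM} and globally for special structures~\cite{Sad,MM}. To our knowledge, these works do not determine when constant controls are optimal for an induced norm with a control penalty.

We answer this question for systems that have, besides the diagonal inputs of~\cite{DCJRS}, $p$ inhibitors with separate quadratic costs. The inhibitors raise no entry of the state matrix and remove at most a fraction $\theta<1$ of each off-diagonal rate. Among bounded, exponentially stabilizing open-loop controls, the constant ones are optimal for all such systems with $n\ge2$ states if and only if
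\[
\theta\le\frac{n}{2n-1}\quad(p=1),\qquad\qquad \theta\le\frac12\quad(p\ge2).
\]
The case $p=0$ is the theorem of~\cite{DCJRS}. For larger $\theta$, we compute the worst ratio, over all dimensions, of the best constant cost to the optimal cost. It grows like $\log(1/(1-\theta))$ and is about $1.22$ for $\theta=0.9$. For $p=1$ we compute it in each dimension. The proofs refine the geometric means of~\cite{CGP} to power means whose order is set by the length of the longest cycle, and transfer the resulting bound from growth rates to induced norms.

Section~\ref{sec.prel} states the problem. Section~\ref{sec.main} contains the main theorem, its sharpness, and a convex formulation. Section~\ref{sec.gen} treats nonlinear dose responses and coupled costs. Section~\ref{sec.hiv} returns to drug therapy, and Section~\ref{sec.conc} lists what remains open.

\section{Preliminaries and problem formulation}\label{sec.prel}

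We first collect some standard facts and then describe the systems and the cost.

\subsection{Preliminaries}

Inequalities between vectors or matrices are entrywise, $\succeq$ is the semidefinite order, and $\one$ is the vector of ones. A matrix $M$ is Metzler if $M_{ij}\ge0$ for $i\ne j$. Its spectral abscissa $\lambda(M)$ is then an eigenvalue, with positive left and right eigenvectors if $M$ is irreducible~\cite{BePl}. The graph of $M$ has an edge $j\to i$ when $i\ne j$ and $M_{ij}>0$. A cycle $C$ is always directed and simple, with $|C|\ge2$ edges, and
\[
M_C:=\prod_{(j\to i)\in C}M_{ij}.
\]
The power seminorm of a locally square integrable signal is given by
\[
\pow{d}^2:=\limsup_{T\to\infty}\frac1T\int_0^T|d(t)|^2\,\dd t.
\]
The closure of the trigonometric polynomials in this seminorm is the Besicovitch space $\cB_2$.

A \emph{distribution} is a compactly supported probability measure $\mu$, and $\av f:=\int f\,\dd\mu$. By Carath\'eodory's theorem, the averages of finitely many continuous functions can be matched by a finitely supported distribution. The power means of a continuous function $g>0$ are
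\[
\av g_\alpha:=\av{g^\alpha}^{1/\alpha}\quad(0<\alpha\le1),\qquad \av g_0:=\exp\av{\log g}.
\]
They are continuous and nondecreasing in $\alpha$, and they satisfy~\cite{HLP}
\begin{equation}\label{eq.means}
\av{g+g'}_\alpha\ge\av g_\alpha+\av{g'}_\alpha,\qquad \av{gg'}_0=\av g_0\av{g'}_0 .
\end{equation}

\subsection{Problem formulation}

We study the system
\begin{equation}\label{eq.sys}
\dot x=\cA(u)x+Bd,\qquad x(0)=0,
\end{equation}
with state $x(t)\in\R^n$, disturbance $d$, and open-loop control $u(t)\in U\subseteq\R^m$. Given a state weight $Q$ and a control penalty $\ell$, the gain and the cost of $u$ are
\[
\gamma(u):=\sup_{\pow d\le1}\pow{Q^{1/2}x},\qquad
J(u):=\sup_{\pow d\le1}\;\limsup_{T\to\infty}\frac1T\int_0^T\big(x^TQx+\ell(u)\big)\,\dd t .
\]
For $\ell(u)=u^TRu$, this is the cost used in~\cite{DCJRS}. Our main class of systems is the following.

\begin{assumption}\label{ass.bil}
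Let $0\le p\le m$, $0<\theta<1$, $U=[0,1]^p\times\R^{m-p}$, and $\cA(u)=A+\sum_ku_kD_k$.
\begin{enumerate}
\item[(a)] $A$ is Metzler, $B\ge0$, $Q\ge0$, and $Q\succeq0$.
\item[(b)] $D_k$ is diagonal for $k>p$.
\item[(c)] $D_k\le0$ for $k\le p$, and $\sum_{k\le p}|(D_k)_{ij}|\le\theta A_{ij}$ for $i\ne j$.
\item[(d)] $\ell(u)=u^TRu$, where $R=\diag(R_1,R_2)\succ0$ and the $p\times p$ block $R_1$ is diagonal.
\end{enumerate}
\end{assumption}

The first $p$ inputs are the \emph{inhibitors}. Much of the analysis does not use linearity in $u$, so we also introduce a larger class.

\begin{assumption}\label{ass.gen}
The set $U$ is nonempty and closed, and $\ell\ge0$ is continuous with compact sublevel sets. Finitely many continuous functions $g_r:U\to(0,\infty)$ and $h_r:U\to\R$, called responses, are given. Each off-diagonal entry of $\cA$ is a nonnegative combination of $1$ and the $g_r$. Each diagonal entry is a real constant plus a nonnegative combination of the $h_r$. Finally, $B\ge0$, $Q\ge0$, and $Q\succeq0$.
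\end{assumption}

We call $(U,\ell,g,h)$ the \emph{actuator} and $(\cA,B,Q)$ a \emph{plant}. The plants in Assumption~\ref{ass.bil} are exactly those with the responses
\begin{equation}\label{eq.resp}
g_k=1-\theta u_k\ \ (k\le p),\qquad \{h_r\}=\{-u_k:k\le m\}\cup\{u_k:k>p\},
\end{equation}
because, for $i\neq j$,
\[
\cA_{ij}=\Big(A_{ij}-\frac1\theta\sum_{k\le p}|(D_k)_{ij}|\Big)+\frac1\theta\sum_{k\le p}|(D_k)_{ij}|\,g_k .
\]

A control is \emph{stabilizing} if it is bounded and measurable and the transition matrix of~\eqref{eq.sys} satisfies $\|\Phi(t,s)\|\le K\e^{-\delta(t-s)}$ for some $K,\delta>0$ and all $t\ge s\ge0$. In that case $\gamma(u)$ is finite, and changing $x(0)$ does not change the power of any output. A constant $v\in U$ is stabilizing exactly when $\cA(v)$ is Hurwitz. Then, with $G=-\cA(v)^{-1}B\ge0$,
\begin{equation}\label{eq.const}
J(v)=\gamma(v)^2+\ell(v),\qquad \gamma(v)^2=\max_{|\bar d|=1,\ \bar d\ge0}\bar d^{\,T}G^TQG\bar d .
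\end{equation}
This familiar formula~\cite{TL} follows from Parseval's identity: the frequency response from $d$ to $x$ is bounded entrywise in modulus by $G$, and $Q\ge0$. A constant disturbance attains the bound.

\begin{problem}\label{prob}
Minimize $J(u)$ over stabilizing controls $u$.
\end{problem}

Let $J^\star$ be the infimum in Problem~\ref{prob} and let $\Jc$ be the infimum over stabilizing constants, with $\inf\emptyset=\infty$. We say that \emph{constant controls are optimal} if $\Jc=J^\star$. Any minimizer among constants then solves Problem~\ref{prob}. We use infima because a minimizer can fail to exist even for $p=0$, for instance when $Q=0$.

\section{Solution to the optimal control problem}\label{sec.main}

We show how to replace a stabilizing control by a constant one, prove that the resulting bounds cannot be improved, and give a convex program for the best constant when $\theta\le1/2$.

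\subsection{Main result}

Let $u$ be stabilizing. Choose $T_i\to\infty$ along which $T^{-1}\int_0^T\ell(u)\,\dd t$ tends to its lower limit. Since $u$ is bounded, after passing to a subsequence there is a distribution $\mu$ on $U$ with
\[
\frac1{T_i}\int_0^{T_i}f(u(t))\,\dd t\;\to\;\av f\qquad\text{for all continuous }f.
\]
We call $\mu$ a \emph{limit distribution} of $u$. The choice of $T_i$ gives
\begin{equation}\label{eq.split}
J(u)\ge\gamma(u)^2+\av\ell .
\end{equation}
We will use $\mu$ to find a constant whose gain is at most $\gamma(u)$, and then estimate its penalty.

The first lemma extends the argument of~\cite{Mie} from pairs of edges to all cycles. Its weights $\pi_i$ are those of the classical variational formula for the Perron root~\cite{FK}, and they make the bound exact at a prescribed matrix.

\begin{lemma}\label{lem.cycle}
Let $\bar M$ be Metzler. There are a probability vector $\pi$ and weights $\omega_C\ge0$ on the cycles in the graph of $\bar M$ such that
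\[
H(M):=\sum_i\pi_iM_{ii}+\sum_C\omega_C\,M_C^{1/|C|}
\]
satisfies $H(\bar M)=\lambda(\bar M)$ and
\[
\sum_i\pi_i\frac{(Mx)_i}{x_i}\;\ge\; H(M)\qquad\text{for all Metzler $M$ and all $x>0$.}
\]
\end{lemma}

\begin{proof}
Choose a strongly connected component $S$ of the graph whose principal submatrix has spectral abscissa $\lambda(\bar M)$. Let $\xi,\zeta>0$ be right and left Perron vectors of this submatrix with $\zeta^T\xi=1$. Set $\pi_i=\zeta_i\xi_i$ on $S$ and $\pi_i=0$ elsewhere. For distinct $i,j\in S$, put $F_{ij}=\zeta_i\bar M_{ij}\xi_j$. Then
\[
\sum_{j\ne i}F_{ij}=\big(\lambda(\bar M)-\bar M_{ii}\big)\pi_i=\sum_{j\ne i}F_{ji}.
\]
Thus $F$ is a circulation. Subtracting one cycle at a time gives $F_{ij}=\sum_{C\ni(j\to i)}\phi_C$ with $\phi_C\ge0$.

Let $y_i=x_i/\xi_i$ for $i\in S$. We drop the edges that carry no flow and apply the arithmetic--geometric mean inequality on each cycle, where the ratios $y_j/y_i$ multiply to one:
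\[
\sum_{i\ne j}\pi_iM_{ij}\frac{x_j}{x_i}
\;\ge\;\sum_C\phi_C\sum_{(j\to i)\in C}\frac{M_{ij}}{\bar M_{ij}}\,\frac{y_j}{y_i}
\;\ge\;\sum_C\phi_C\,|C|\Big(\frac{M_C}{\bar M_C}\Big)^{1/|C|}.
\]
Take $\omega_C=\phi_C|C|\bar M_C^{-1/|C|}$. Then $H(\bar M)=\sum_i\pi_i\bar M_{ii}+\sum_{i\ne j}F_{ij}=\lambda(\bar M)$.
\end{proof}

The relevant cycles include those closed through the disturbance. Consider the graph with an edge $j\to i$, $i\ne j$, whenever $\cA_{ij}\not\equiv0$ or both row $i$ of $B$ and row $j$ of $Q$ are nonzero. The \emph{loop length} of the plant is the length of a longest cycle in this graph, or zero if there is none. It never exceeds $n$.

For an integer $L\ge2$, let $\cF_L$ be the finite set consisting of the $h_r$ and of the functions $g^{1/L}$, where $g$ is a product of at most $L$ of the $g_r$. Repeated factors and the empty product are allowed. Let $\cF_\infty$ consist of the $h_r$ and the $\log g_r$. A point $v\in U$ \emph{$L$-dominates} $\mu$ if
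\[
f(v)\le\av f\qquad\text{for all }f\in\cF_L .
\]

\begin{lemma}\label{lem.comp}
Let Assumption~\ref{ass.gen} hold and let the loop length be at most $L$, where $2\le L\le\infty$. If $v$ $L$-dominates a limit distribution of a stabilizing control $u$, then $v$ is stabilizing and $\gamma(v)\le\gamma(u)$.
\end{lemma}

\begin{proof}
\emph{Averaging.} Let $b,c\ge0$ be vectors that vanish at the zero rows of $B$ and $Q$, respectively, and set $M(\cdot)=\cA(\cdot)+bc^T$. Apply Lemma~\ref{lem.cycle} to $\bar M=M(v)$ and write
\[
\eta(\cdot)=H(M(\cdot)),\qquad V(x)=\sum_i\pi_i\log x_i .
\]
Every cycle $C$ in the graph of $M(v)$ has $|C|\le L$. Hence $M_C(\cdot)$ is a nonnegative combination of products $g$ of at most $L$ of the $g_r$. Domination gives $g(v)\le\av g_{1/L}$ for each such product; for $L=\infty$ this uses the multiplicativity in~\eqref{eq.means}. By superadditivity and monotonicity of the means,
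\[
M_C(v)\le\av{M_C}_{1/L}\le\av{M_C}_{1/|C|},
\]
that is, $M_C(v)^{1/|C|}\le\av{M_C^{1/|C|}}$. Also $M_{ii}(v)\le\av{M_{ii}}$. Therefore
\begin{equation}\label{eq.eta}
\av\eta\ge\eta(v)=\lambda(M(v)).
\end{equation}

\emph{Stability.} Take $b=0$, and let $\dot x=\cA(u)x$ with $x(0)=\one$. Then $x(t)>0$, and Lemma~\ref{lem.cycle} gives $\frac{\dd}{\dd t}V(x)\ge\eta(u)$ almost everywhere. Since $u$ is stabilizing, $V(x(t))\le\text{const}-\delta t$. Averaging over $[0,T_i]$ and using~\eqref{eq.eta}, we get $\lambda(\cA(v))\le\av\eta\le-\delta$.

\emph{Gain.} Suppose that $\gamma(v)>\gamma(u)$, and choose $\kappa>1$ with $\kappa\gamma(u)<\gamma(v)$. Let $\bar d$ attain the maximum in~\eqref{eq.const}, and now take
\[
\bar x=G\bar d,\qquad b=B\bar d,\qquad c=\kappa\,Q\bar x/\gamma(v)^2 .
\]
Since $\bar x^TQ\bar x=\gamma(v)^2$, we have $c^T\bar x=\kappa$ and, by the Cauchy--Schwarz inequality,
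\begin{equation}\label{eq.cs}
|c^Tx|\le\kappa\,|Q^{1/2}x|/\gamma(v)\qquad\text{for all }x.
\end{equation}
The function $s\mapsto c^T(sI-\cA(v))^{-1}b$ is continuous on $[0,\infty)$, equals $\kappa$ at $0$, and tends to $0$. It therefore equals $1$ at some $s>0$, and this $s$ is an eigenvalue of $M(v)$. By~\eqref{eq.eta}, $\av\eta>0$.

Define scalar signals $\sigma_j$ and states $x^j$ recursively by $\sigma_0=1$ and
\[
\dot x^j=\cA(u)x^j+b\,\sigma_j,\qquad x^j(0)=\one,\qquad \sigma_{j+1}=\min\{1,\,c^Tx^j\}.
\]
Each $x^j$ is positive and bounded. Monotonicity of the system gives $0\le\sigma_{j+1}\le\sigma_j\le1$ by induction.

At times when $\sigma_{j+1}<1$, we have $\sigma_j\ge\sigma_{j+1}=c^Tx^j$. Thus $\dot x^j\ge M(u)x^j$ and $\frac{\dd}{\dd t}V(x^j)\ge\eta(u)$. At times when $\sigma_{j+1}=1$, we have $\frac{\dd}{\dd t}V(x^j)\ge\sum_i\pi_i\cA_{ii}(u)\ge\eta(u)-K_0$, where $K_0>0$ is independent of $t$ and $j$ because $u$ is bounded. In both cases,
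\[
\frac{\dd}{\dd t}V(x^j)\ge\eta(u)-K_0\,\sigma_{j+1}^2 .
\]
Since $V(x^j)$ is bounded above, averaging over $[0,T_i]$ yields
\begin{equation}\label{eq.persist}
\pow{\sigma_{j+1}}^2\ge\av\eta/K_0>0\qquad\text{for all }j.
\end{equation}
On the other hand, up to a decaying transient, $x^j$ is the response of~\eqref{eq.sys} to $d=\bar d\sigma_j$. By~\eqref{eq.cs},
\[
\pow{\sigma_{j+1}}\le\pow{c^Tx^j}\le\frac{\kappa\gamma(u)}{\gamma(v)}\,\pow{\sigma_j}.
\]
Hence $\pow{\sigma_j}\to0$, which contradicts~\eqref{eq.persist}.
\end{proof}

For periodic $u$ and $L=\infty$, the stability assertion also follows from~\cite[Theorem~2.1]{CGP}.

It remains to compare penalties. For $0\le\alpha\le1/2$, define
\begin{equation}\label{eq.Gamma}
\Gamma_\alpha(\theta):=\sup\frac{\big(1-\av{1-s}_\alpha\big)^2}{\av{s^2}},
\end{equation}
where the supremum is over distributions of $s\in[0,\theta]$ with $\av{s^2}>0$. To evaluate it, let
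\[
\psi(s)=\int_0^s(1-t)^{\alpha-1}\dd t,\qquad \beta(s)=2s(1-s)^{1-\alpha},\qquad
\chi_a(s)=a^2+\beta(a)\big(\psi(s)-\psi(a)\big).
\]

\begin{lemma}\label{lem.scalar}
Let $\theta_\alpha=1/(2-\alpha)$. If $\theta\le\theta_\alpha$, then $\Gamma_\alpha(\theta)=1$. If $\theta_\alpha<\theta<1$, there is a unique $a\in(0,\theta_\alpha)$ with $\chi_a(\theta)=\theta^2$, and
\begin{equation}\label{eq.formula}
\Gamma_\alpha(\theta)=\max_{a\le s\le\theta}\frac{s^2}{\chi_a(s)}>1 .
\end{equation}
This value is attained by a distribution on $\{a,\theta\}$. Moreover, for $1/2<\theta<1$,
\begin{equation}\label{eq.log}
\frac{1}{4\theta^2\log2}\,\log\frac1{1-\theta}\;\le\;\Gamma_0(\theta)\;\le\;\frac{1}{2\theta^2}\,\log\frac1{1-\theta}.
\end{equation}
\end{lemma}

\begin{proof}
The number $\bar s=1-\av{1-s}_\alpha$ is determined by $\psi(\bar s)=\av\psi$. As a function of $\psi$, the quantity $s^2$ has derivative $\beta(s)$, and $\chi_a$ is its tangent line at $a$. Since $\beta'(s)$ has the sign of $1-(2-\alpha)s$, this function is strictly convex for $s\le\theta_\alpha$ and strictly concave for $s\ge\theta_\alpha$. If $\theta\le\theta_\alpha$, Jensen's inequality gives $\bar s^2\le\av{s^2}$, with equality only for point masses.

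Let $\theta>\theta_\alpha$. Then $\chi_0(\theta)=0<\theta^2<\chi_{\theta_\alpha}(\theta)$, and
\[
\partial_a\chi_a(\theta)=\beta'(a)\big(\psi(\theta)-\psi(a)\big)>0\qquad\text{on }(0,\theta_\alpha).
\]
So $a$ exists and is unique. We have $s^2>\chi_a(s)$ on $(a,\theta_\alpha]$ by strict convexity, and then on $[\theta_\alpha,\theta)$ by concavity. The function equal to $s^2$ on $[0,a]$ and to $\chi_a(s)$ on $[a,\theta]$ is thus a minorant of $s^2$, and it is convex in $\psi$. By Jensen's inequality, its value at $\bar s$ is at most $\av{s^2}$. Distributions on $\{a,\theta\}$ give equality and realize every $\bar s\in[a,\theta]$. This proves~\eqref{eq.formula}.

For $\alpha=0$ we have $\psi(\theta)=-\log(1-\theta)$ and $\beta\le1/2$. Thus, for $s\ge a$,
\[
s^2\le a^2+\tfrac12\big(\psi(s)-\psi(a)\big)\le\frac{\chi_a(s)}{2\beta(a)} .
\]
Convexity gives $a^2\le\beta(a)\psi(a)$, so $\theta^2=\chi_a(\theta)\le\beta(a)\psi(\theta)$. These two estimates prove the upper bound in~\eqref{eq.log}. For the lower bound, put mass $(\log2)/\psi(\theta)$ at $\theta$ and the rest at $0$, so that $\bar s=1/2$.
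\end{proof}

The three lemmas combine to give the main result.

\begin{theorem}\label{thm.main}
Let Assumption~\ref{ass.bil} hold, and let the integer $L\ge2$ bound the loop length; one may always take $L=\max\{n,2\}$. Set
\[
\Gamma=1\ \ (p=0),\qquad \Gamma=\Gamma_{1/L}(\theta)\ \ (p=1),\qquad \Gamma=\Gamma_0(\theta)\ \ (p\ge2).
\]
For every stabilizing control $u$ there is a stabilizing constant $v$ with
\[
\gamma(v)\le\gamma(u)\qquad\text{and}\qquad J(v)\le\Gamma J(u).
\]
In particular, constant controls are optimal if $p=0$, if $\theta\le1/2$, or if $p=1$ and $\theta\le L/(2L-1)$.
\end{theorem}

\begin{proof}
Let $\mu$ be a limit distribution of $u$. Put $\alpha=1/L$ if $p=1$ and $\alpha=0$ otherwise. Define $v\in U$ by
\[
1-\theta v_k=\av{1-\theta u_k}_\alpha\quad(k\le p),\qquad v_k=\av{u_k}\quad(k>p).
\]
Since $\av\cdot_\alpha\le\av\cdot_1$, we have $v_k\ge\av{u_k}$ for $k\le p$. Hence $h_r(v)\le\av{h_r}$ for all the diagonal responses in~\eqref{eq.resp}. If $p\ne1$, then $\log g_k(v)=\av{\log g_k}$, so $v$ $\infty$-dominates $\mu$. If $p=1$, then $v$ $L$-dominates $\mu$, because Jensen's inequality gives
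\[
g_1(v)^{j/L}=\av{g_1^{1/L}}^j\le\av{g_1^{j/L}},\qquad j=1,\dots,L.
\]
By Lemma~\ref{lem.comp}, $v$ is stabilizing and $\gamma(v)\le\gamma(u)$.

Definition~\eqref{eq.Gamma} with $s=\theta u_k$ gives $v_k^2\le\Gamma\av{u_k^2}$ for $k\le p$. Jensen's inequality applies to the $R_2$ part of $\ell$, so $\ell(v)\le\Gamma\av\ell$. Now~\eqref{eq.const} and~\eqref{eq.split} give $J(v)\le\Gamma J(u)$. The last assertion follows from Lemma~\ref{lem.scalar}, since $\theta_0=1/2$ and $\theta_{1/L}=L/(2L-1)$.
\end{proof}

\begin{remark}
When $\Gamma=1$, strict convexity shows that $J(v)<J(u)$ unless $\mu$ is the point mass at $v$. An optimal control in $\cB_2$ therefore differs from a constant by a signal of zero power.
\end{remark}

\begin{remark}
In~\cite{DCJRS}, both $u$ and $d$ belong to $\cB_2$. Our results also hold under that convention. The time-varying controls constructed below are periodic, so it suffices to check that $u\in\cB_2$ implies $\sigma_j\in\cB_2$ in Lemma~\ref{lem.comp}.

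Bounded elements of $\cB_2$ are limits in power of uniformly bounded trigonometric polynomials~\cite{Bes}. By the Weierstrass theorem, they are closed under composition with continuous maps. Suppose that $\sigma_j\in\cB_2$. As $\tau\to\infty$, the integral $\int_0^\tau\Phi(t,t-s)b\sigma_j(t-s)\,\dd s$ approximates $x^j(t)$ uniformly on $t\ge\tau$. For fixed $\tau$, its Peano--Baker series converges uniformly, and each term integrates a product of translates of $\cA(u)$ and $\sigma_j$ over a bounded simplex. Such a term is a trigonometric polynomial when both signals are, and it is continuous in power on uniformly bounded sets of signals. Hence $x^j$ and $\sigma_{j+1}$ belong to $\cB_2$.
\end{remark}

\subsection{Sharpness}

The matching lower bounds rest on the standard estimate for slow switching.

\begin{lemma}\label{lem.slow}
Let Assumption~\ref{ass.gen} hold with $Q=qQ_0$, and let $\cA$ be block diagonal. Let $\mu$ be a finitely supported distribution such that $\av{\lambda(\cA_r)}<0$ for every block $\cA_r$. There is a periodic stabilizing control $u$, with values in the support of $\mu$, such that $J(u)\to\av\ell$ as $q\downarrow0$.
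\end{lemma}

\begin{proof}
Choose $\delta>0$ with $\av{\lambda(\cA_r)}+\delta<0$ for all $r$. There is a $K$ such that $\|\e^{\cA_r(z)t}\|\le K\e^{(\lambda(\cA_r(z))+\delta)t}$ for all $r$, all $t\ge0$, and each of the $N$ atoms $z$ of $\mu$. Let $u$ have period $\tau$ and hold each value $z$ for a time $\mu(\{z\})\tau$. The monodromy matrix of block $r$ has norm at most $K^N\e^{(\av{\lambda(\cA_r)}+\delta)\tau}$, which is less than one for large $\tau$. Fix such a $\tau$. Then $J(u)=\gamma(u)^2+\av\ell$, and $\gamma(u)^2$ is proportional to $q$.
\end{proof}

\begin{theorem}\label{thm.sharp}
Fix $\theta\in(0,1)$ and consider the data satisfying Assumption~\ref{ass.bil} with $0<J^\star<\infty$.
\begin{enumerate}
\item[(a)] For $p=1$ and each $n\ge2$, the supremum of $\Jc/J^\star$ is $\Gamma_{1/n}(\theta)$. It exceeds one exactly when $\theta>n/(2n-1)$.
\item[(b)] For each $p\ge1$, the supremum of $\Jc/J^\star$ over all dimensions is $\Gamma_0(\theta)$.
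\item[(c)] If $\theta>1/2$, then for each $p\ge2$ and $n\ge2$ there are data with $\Jc>J^\star$.
\end{enumerate}
The lower bounds hold already with $B=I$, $Q=qI$ for small $q>0$, and periodic controls that take at most two values.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm.main} and $\Gamma_{1/n}\le\Gamma_0$. In the examples, unused inputs have $D_k=0$ and unused states form a block $-I$. Each example has $\Jc>0$, so $J^\star>0$ by Theorem~\ref{thm.main}.

(a) Let $s=\theta u_1$ and $R_1=\theta^2$. Take a distribution on at most two points that attains~\eqref{eq.Gamma} for $\alpha=1/n$, and choose $c$ with $\av{1-s}_{1/n}<c<1$. With $e_i$ the standard basis vectors, consider the ring
\[
\cA(u)=-I+\frac{1-s}{c}\,e_1e_n^T+\sum_{i<n}e_{i+1}e_i^T,\qquad
\lambda(\cA(u))=\Big(\frac{1-s}{c}\Big)^{1/n}-1 .
\]
A constant stabilizes only if $s>1-c$, so $\Jc\ge(1-c)^2$. Since $\av{\lambda(\cA)}<0$, Lemma~\ref{lem.slow} gives a periodic control whose cost tends to $\av{s^2}$ as $q\downarrow0$. Now let $c\downarrow\av{1-s}_{1/n}$.

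(b) Continuity of the power means at $\alpha=0$ gives $\sup_n\Gamma_{1/n}=\Gamma_0$, so the same rings suffice.

(c) Choose $1/2<\vartheta_1<\vartheta_2\le\theta$ and let
\[
\cA(u)=\begin{bmatrix}-c&1-\vartheta_1u_1\\ 1-\vartheta_2u_2&-c\end{bmatrix},\qquad
R_1=\diag(\rho_1\vartheta_1^2,\ \rho_2\vartheta_2^2),
\]
with $c,\rho_1,\rho_2>0$ to be chosen. Introduce coordinates $y_k\ge0$ by $1-\vartheta_ku_k=(1-\vartheta_k)\e^{y_k}$. Then
\[
\ell(u)=\ell(\one)-\rho_1S_1(y_1)-\rho_2S_2(y_2),\qquad S_k(y)=\vartheta_k^2-\big(1-(1-\vartheta_k)\e^y\big)^2 .
\]
Here $S_k(0)=0$, $S_k'(0)>0$, and $S_k''(0)/S_k'(0)=2-1/\vartheta_k>0$. Consequently,
\[
\frac{S_k'(y)}{S_k(y)}=\frac1y+1-\frac1{2\vartheta_k}+O(y).
\]
Fix $\varepsilon>0$ so small that $[0,2\varepsilon]^2$ consists of admissible values of $(y_1,y_2)$, both $S_k$ are increasing and convex on $[0,\varepsilon]$, and
\[
\Delta:=\frac{S_2'(\varepsilon)}{S_2(\varepsilon)}-\frac{S_1'(\varepsilon)}{S_1(\varepsilon)}>0 .
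\]
Set $\rho_k=1/S_k(\varepsilon)$ and $c=\e^{\varepsilon/2}\sqrt{(1-\vartheta_1)(1-\vartheta_2)}$. Then
\[
\lambda(\cA(u))=c\,\big(\e^{(y_1+y_2-\varepsilon)/2}-1\big).
\]
A stabilizing constant has $y_1+y_2<\varepsilon$, and convexity gives $\rho_kS_k(y_k)\le y_k/\varepsilon$. Therefore $\Jc\ge\ell(\one)-1$, which is positive because $S_k(\varepsilon)\le\vartheta_k^2$.

For small $\delta>0$, let $\mu$ give equal mass to the points
\[
(y_1,y_2)=\big(\varepsilon+2\log(1-\delta),\,0\big)\quad\text{and}\quad(y_1,y_2)=\big(0,\,\varepsilon+2\log(1+\delta-\delta^2)\big).
\]
Then $\av{\lambda(\cA)}=-c\delta^2/2<0$ and $\av\ell=\ell(\one)-1-\Delta\delta+O(\delta^2)$. Taking first $\delta$ and then $q$ small, Lemma~\ref{lem.slow} gives $J^\star<\ell(\one)-1\le\Jc$.
\end{proof}

Numerical evaluation of~\eqref{eq.formula} gives $\Gamma_0(0.7)\approx1.02$, $\Gamma_0(0.9)\approx1.22$, and $\Gamma_0(0.99)\approx1.99$.

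\subsection{Convex formulation}

For $\theta\le1/2$, Theorem~\ref{thm.main} reduces Problem~\ref{prob} to the minimization of~\eqref{eq.const}. As in~\cite{Kin,OKL}, logarithmic coordinates make this problem convex. Let
\begin{equation}\label{eq.w}
w_k=-\log(1-\theta v_k)\quad(k\le p),\qquad w_k=v_k\quad(k>p).
\end{equation}

\begin{proposition}
Let Assumption~\ref{ass.bil} hold with $\theta\le1/2$. In the coordinates~\eqref{eq.w}, the stabilizing constants form a convex set on which $J$ is convex.
\end{proposition}

\begin{proof}
Write $\cA=P-\Lambda$, with $\Lambda$ diagonal and $P$ the off-diagonal part. Each $\Lambda_{ii}$ is concave in $w$. The set on which all of them are positive is therefore convex, and each $1/\Lambda_{ii}$ is log-convex there. This set contains all stabilizing constants. On it, the series
\[
Z=\sum_{j\ge0}(\Lambda^{-1}P)^j\Lambda^{-1}
\]
converges exactly when $\cA$ is Hurwitz, and then $Z=-\cA^{-1}$~\cite{BePl}.

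Each entry of $Z$ is a series with nonnegative coefficients whose terms are products of the log-convex functions $1/\Lambda_{ii}$ and $\e^{-w_k}$. So the set where $Z$ is finite is convex. For $\bar d\ge0$, the function $\bar d^{\,T}B^TZ^TQZB\bar d$ is a series of the same kind, and hence $\gamma^2$ is convex by~\eqref{eq.const}. The penalty $\ell$ is convex in $w$ by the first paragraph of the proof of Lemma~\ref{lem.scalar}.
\end{proof}

A subgradient is obtained by differentiating with the maximizer $\bar d$ in~\eqref{eq.const} held fixed. With $\bar x=G\bar d$, its $k$th component is $2\big((Rv)_k-\bar x^TQ\cA(v)^{-1}D_k\bar x\big)\,\dd v_k/\dd w_k$.

\section{Optimal control problem with nonlinear responses}\label{sec.gen}

We now fix an arbitrary actuator and ask how well constant controls perform over all of its plants. The domination condition of Lemma~\ref{lem.comp} gives the exact answer.

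\begin{theorem}\label{thm.gen}
Fix an actuator as in Assumption~\ref{ass.gen}, $L\in\{2,3,\dots,\infty\}$, and $1\le\Gamma<\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Jc\le\Gamma J^\star$ for every plant with loop length at most $L$.
\item[(b)] Every distribution on $U$ is $L$-dominated by some $v$ with $\ell(v)\le\Gamma\av\ell$.
\end{enumerate}
In particular, constant controls are optimal for all these plants if and only if the set
\[
\mathcal S_L=\big\{\big(\ell(v),(f(v))_{f\in\cF_L}\big):v\in U\big\}+\R_+^{1+|\cF_L|}
\]
is convex.
\end{theorem}

\begin{proof}
Statement (b) implies (a) by Lemma~\ref{lem.comp}, \eqref{eq.const}, and~\eqref{eq.split}.

Assume (a), first with $L<\infty$, and let $\mu$ be a distribution. We may take $\mu$ finitely supported. Given $\varepsilon>0$, form a block diagonal $\cA$ with one block for each $f\in\cF_L$. For $f=h_r$, use the scalar block $f-\av f-\varepsilon$. For $f=g^{1/L}$, use an $L\times L$ block with diagonal entries $-\av f-\varepsilon$ whose graph is one cycle of length $L$. The edges of this cycle carry the factors of $g$, and any remaining edges have weight one. In both cases, the spectral abscissa of the block is $f-\av f-\varepsilon$.

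Take $B=e_1$ and $Q=qe_1e_1^T$. These add no edges, so the loop length is at most $L$. By Lemma~\ref{lem.slow}, $J^\star<\av\ell+\varepsilon$ for small $q$. By (a), there is a stabilizing constant $v_\varepsilon$ with
\[
\ell(v_\varepsilon)\le J(v_\varepsilon)<\Gamma(\av\ell+\varepsilon).
\]
Stability of the blocks gives $f(v_\varepsilon)<\av f+\varepsilon$ for all $f\in\cF_L$. The sublevel sets of $\ell$ are compact, so $v_\varepsilon$ has a limit point as $\varepsilon\downarrow0$. This point satisfies (b).

If $L=\infty$, the finite case provides, for every integer $l\ge2$, a point $v^l$ with
\[
g_r(v^l)\le\av{g_r}_{1/l},\qquad h_r(v^l)\le\av{h_r},\qquad \ell(v^l)\le\Gamma\av\ell .
\]
Any limit point as $l\to\infty$ satisfies (b).

Finally, for $\Gamma=1$, statement (b) says that $\mathcal S_L$ contains the convex hull of the vectors $(\ell(v),(f(v))_f)$, $v\in U$. This is equivalent to convexity of $\mathcal S_L$.
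\end{proof}

As a first application, we allow cross terms in the cost of the inhibitors.

\begin{corollary}\label{cor.R}
In Assumption~\ref{ass.bil}, let $p\ge1$ and let $R_1\succ0$ have nonnegative entries without necessarily being diagonal. Let $\rho$ be the smallest eigenvalue of $\diag(R_1\one)^{-1}R_1$. For this $R$, constant controls are optimal for all plants of all dimensions if and only if $\theta\le\rho/(1+\rho)$.
\end{corollary}

\begin{proof}
In the coordinates~\eqref{eq.w}, a point $v$ $\infty$-dominates $\mu$ exactly when $w_k(v)\ge\av{w_k}$ for $k\le p$ and $w_k(v)=\av{w_k}$ for $k>p$. Since $R_1\ge0$, the cheapest such point has $w(v)=\av w$. Statement (b) with $\Gamma=1$ thus says that $\ell$ is convex in $w$.

The $R_2$ part is convex, so we may assume $m=p$. With $Y=\diag(1-\theta v_k)$, the Hessian of $\ell$ with respect to $w$ is
\[
\frac2{\theta^2}\,Y\Big[R_1-\diag\Big(\frac{\theta\,(R_1v)_k}{1-\theta v_k}\Big)\Big]Y .
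\]
Every subtracted entry is largest at $v=\one$. Hence $\ell$ is convex in $w$ if and only if $R_1\succeq\frac{\theta}{1-\theta}\diag(R_1\one)$, that is, $\theta/(1-\theta)\le\rho$.
\end{proof}

\begin{remark}\label{rem.sign}
The sign condition in Assumption~\ref{ass.bil}(c) cannot be dropped, however small $\theta$ is. Let $U=[0,1]$, let $\mu$ be uniform on $\{0,1\}$, and take $(g,h)=(1-\theta u,\,u)$ or $(g,h)=(1+\theta u,\,-u)$. By strict concavity of the square root, no $v$ satisfies both $h(v)\le\av h$ and $g(v)^{1/2}\le\av{g^{1/2}}$. For small $\varepsilon$, the two corresponding blocks in the proof of Theorem~\ref{thm.gen} form a three-state plant with a periodic stabilizing control and no constant one.
\end{remark}

\section{Combination drug therapy for HIV}\label{sec.hiv}

\subsection{Inhibition of infection and production}

Linearizing the standard within-host model~\cite{PN} at the infection-free state gives
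\[
\cA(u)=\begin{bmatrix}-a_1&b_1(1-\vartheta_1u_1)\\ b_2(1-\vartheta_2u_2)&-a_2\end{bmatrix}.
\]
The states are infected cells and infectious virions. The inputs represent a reverse transcriptase inhibitor and a protease inhibitor, with maximal efficacies $\vartheta_1$ and $\vartheta_2$. Neither acts on the diagonal. With separate quadratic costs, Theorem~\ref{thm.main} shows that constant monotherapy is optimal up to efficacy $2/3$, and up to $3/5$ if a latent stage is added. For any number of strains, stages, and inhibitors, it is enough that no transition rate is reduced by more than one half. The second case of Remark~\ref{rem.sign} corresponds to a drug that kills but also accelerates a transition.

Theorem~\ref{thm.gen} also covers saturating dose responses. Let $U=\R_+^m$, $\ell(u)=\sum_kr_ku_k^2$ with $r_k>0$, and $h_k=-u_k$. Let each $g_r$ be a product of Hill functions $1/(1+(u_k/c)^\nu)$, where $c,\nu>0$ may differ between factors. If every exponent satisfies $\nu\le2$, then all $\log g_r$ and $h_k$ are convex in the variables $u_k^2$. The root mean square doses $v_k=\av{u_k^2}^{1/2}$ therefore $\infty$-dominate $\mu$ at the same penalty. So constant controls are optimal for every plant, with no restriction on efficacy.

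The exponent $2$ is sharp. Suppose that one response $g$ is a single Hill function of $u_k$ with $\nu>2$. Then $g^{1/2}$ is a decreasing function of $u_k^2$ that is strictly concave near zero. Let $\mu$ mix two small doses of drug $k$ alone. Every $v$ that $2$-dominates $\mu$ has $v_k^2>\av{u_k^2}$, so Theorem~\ref{thm.gen}(b) fails for $\Gamma=1$ and $L=2$.

\subsection{An example}

Consider monotherapy with efficacy $s=\theta u$, $\theta=0.96$, and
\[
\cA=\begin{bmatrix}-1&3.8\,(1-s)\\ 1&-1\end{bmatrix},\qquad \ell=s^2,\qquad B=I,\qquad Q=qI .
\]
A constant dose is stabilizing only if $s>14/19$. Thus $\Jc\ge(14/19)^2>0.542$ for every $q$.

Now alternate between $s=0.36$ and $s=0.96$, holding each value for ten time units. The monodromy matrix is nonnegative, has determinant $\e^{-40}$, and has trace
\[
\e^{-20}\Big(\tfrac{25}{8}\cosh\big(10\sqrt{3.8}\big)-\tfrac98\cosh\big(6\sqrt{3.8}\big)\Big)<0.95 .
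\]
Both of its eigenvalues therefore lie in $(0,1)$, and the schedule is stabilizing. Its mean penalty is $(0.36^2+0.96^2)/2=0.5256$, so it outperforms every constant dose when $q$ is small. By Theorem~\ref{thm.main}, no schedule can improve on the constant doses by a factor larger than $\Gamma_{1/2}(0.96)\approx1.08$.

\section{Concluding remarks}\label{sec.conc}

The optimality of constant controls for the induced power norm extends from diagonal inputs to inhibitors of off-diagonal rates. With separate quadratic costs and $n\ge2$ states, the exact efficacy threshold is $n/(2n-1)$ for one inhibitor and $1/2$ for several. Above the threshold, the worst loss over all dimensions is the logarithmically growing factor $\Gamma_0(\theta)$. For general responses, optimality for all plants is equivalent to a convexity condition on the actuator.

The necessity statements concern classes of plants, and their examples use small state weights. They do not identify the optimal control for a given plant above the threshold. That problem remains open, as does the exact worst-case ratio for several inhibitors in a fixed dimension. Feedback controls have not been considered.

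\end{document}
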